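# The price of zero medians in strong confidence intervals for autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how narrow strong (time-uniform) confidence intervals for a first-order autoregressive coefficient can be if they must be valid whenever the innovations have zero conditional medians. Width is evaluated asymptotically, under i.i.d. innovations. In the explosive Gaussian case, the best first-order width attainable with probability arbitrarily close to one is the optimal Gaussian width delayed by exactly $\lceil\log_2(1/\delta)\rceil$ observations, where $1-\delta$ is the confidence level. In the stationary case, for smooth positive symmetric innovation densities with a finite third moment, the best almost sure iterated-logarithm constant equals the Cramér–Rao value if and only if the efficiency $e$ of the sign test is at least $1/2$. Below this threshold it is larger by the factor $1/(2\sqrt{e(1-e)})$. The lower bounds hold for every procedure, at Lebesgue-almost every value of the coefficient.

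## 1 Introduction

Martingale tests produce confidence intervals that, with high probability, contain the true parameter at all times simultaneously. The idea goes back to Darling and Robbins [2]. Vovk [12] called such intervals *strong* and constructed them for the model
$$
y_t=\alpha y_{t-1}+\epsilon_t,\qquad t=1,2,\ldots, \tag{1}
$$
where $y_0$ is a constant and the $\epsilon_t$ are independent $N(0,1)$. He suggested that the logarithm in their width might be reduced to an iterated logarithm, which is now standard [7]. He also proposed assuming only that the innovations have zero conditional medians. Here I calculate what this weaker assumption costs.

Let $\mathcal F_t=\sigma(y_1,\ldots,y_t)$ and $\delta\in(0,1)$. A *procedure* is a sequence of closed intervals $C_t$, possibly empty or unbounded, whose end-points are Borel functions of $y_1,\ldots,y_t$. The length of $C_t$ is $|C_t|$. A *median law with coefficient $b$* is a law of $(y_t)$ under which each of the events $y_t>by_{t-1}$ and $y_t<by_{t-1}$ has probability at most $1/2$ given $\mathcal F_{t-1}$. A procedure is *median-valid* (at level $\delta$) if
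$$
\mathbb P(b\in C_t\text{ for all }t)\ge1-\delta
$$
for every $b\in\mathbb R$ and every median law $\mathbb P$ with coefficient $b$.

Width will be evaluated under the law $\mathbb P_{\alpha,f}$ of (1) with i.i.d. innovations of density $f$. The unit of width is
$$
w_T=2\sqrt{\frac{2\ln\ln\Gamma_T}{\Gamma_T}},\qquad\text{where }\Gamma_T=\sum_{t=1}^Ty_{t-1}^2 .
$$
This is the first-order width available when validity is required in the Gaussian model only. "Almost every $\alpha$" always refers to Lebesgue measure.

**Theorem 1.** *Let $f$ be the $N(0,1)$ density and let $j\ge0$ be an integer.*

*(a) For every $p<\min(1,2^j\delta)$ there is a median-valid procedure such that, whenever $|\alpha|>1$ and $c>|\alpha|^j$,*
$$\liminf_{T\to\infty}\mathbb P_{\alpha,f}(|C_T|\le c\,w_T)\ge p .$$

*(b) For every median-valid procedure, almost every $\alpha$ with $|\alpha|>1$, and every $c<|\alpha|^{j+1}$,*
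$$\liminf_{T\to\infty}\mathbb P_{\alpha,f}(|C_T|\le c\,w_T)\le2^j\delta .$$

In this regime $|\alpha|^jw_T\sim w_{T-j}$. Take $m=\lceil\log_2(1/\delta)\rceil$. By (a), the Gaussian width of $m$ steps earlier can be matched with probability as close to one as desired. By (b), any constant-factor improvement on it has limiting probability at most $2^{m-1}\delta<1$ along a sequence of times.

Call a density $f$ *regular* if it is positive and symmetric, has a finite third absolute moment, and $\ln f$ has a bounded continuous second derivative. Its Fisher information $I=\int f'^2/f$ is then finite, and $f$ is bounded. Put
$$
\rho=2f(0),\qquad e=\frac{\rho^2}{I},\qquad\lambda=\min(e,1/2),\qquad K(f)=\frac1{2\sqrt{I\lambda(1-\lambda)}} .
$$
The number $e$ is the Pitman efficiency of the sign test. The constant $K(f)$ equals the Cramér–Rao value $I^{-1/2}$ exactly when $e\ge1/2$.

**Theorem 2.** *(a) There is a median-valid procedure such that, for every regular $f$ and every $\alpha\in[-1,1]$,*
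$$\limsup_{T\to\infty}|C_T|/w_T\le K(f)\qquad\mathbb P_{\alpha,f}\text{-almost surely}.$$

*(b) For every median-valid procedure, every regular $f$, and almost every $\alpha\in(-1,1)$,*
$$\mathbb P_{\alpha,f}\Bigl(\limsup_{T\to\infty}|C_T|/w_T\ge K(f)\Bigr)\ge1-\delta .$$

Levels add when procedures are intersected. Theorem 2(a) holds at every level, and the condition on $p$ in Theorem 1(a) is strict, so one procedure can satisfy both.

The procedures are built by testing each value $b$ and taking the closed convex hull of the values not yet rejected. On each of countably many Borel pieces of the data space, my rejection rules are semialgebraic in $(b,y_1,\ldots,y_t)$, so the end-points are Borel. Three classical facts will be used.

- *Ville's inequality.* A nonnegative supermartingale starting from 1 ever reaches $x$ with probability at most $1/x$.
- *Lévy's Borel–Cantelli lemma.* If $A_i\in\mathcal G_i$ for a filtration $(\mathcal G_i)$, then infinitely many $A_i$ occur almost surely on the event $\sum_i\mathbb P(A_i\mid\mathcal G_{i-1})=\infty$.
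- *Freedman's inequality* [5]. A martingale starting from 0, with increments bounded by $c$, reaches $x>0$ while its predictable variance is at most $v$ with probability at most $\exp(-x^2/(2v+2cx))$.

## 2 Derivation of the optimal width: the explosive case

In this section $f$ is the $N(0,1)$ density and is dropped from the notation. If $|\alpha|>1$, then $\alpha^{-t}y_t$ converges $\mathbb P_\alpha$-almost surely to a nondegenerate Gaussian variable $V$. Hence, almost surely,
$$
y_t\sim V\alpha^t,\qquad\Gamma_t\sim\frac{V^2\alpha^{2t}}{\alpha^2-1},\qquad\ln\ln\Gamma_t\sim\ln t. \tag{2}
$$

### The procedure

Let $\hat\alpha_t=\Gamma_t^{-1}\sum_{s\le t}y_{s-1}y_s$ and $\tau_t=(\hat\alpha_t-\alpha)\sqrt{\Gamma_t}$. Formula (5) of [12] says that, for $a>0$ and $\eta\in(0,1)$, with $\mathbb P_\alpha$-probability at least $1-\eta$,
$$
\tau_t^2\le\frac{a^2\Gamma_t+1}{a^2\Gamma_t}\ln\frac{a^2\Gamma_t+1}{\eta^2}\quad\text{whenever }\Gamma_t>0 .
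$$
For each $k\ge4$ apply this with $a^2=2^{-k}\ln k$ and with $\eta/(k\ln^2k)$ in place of $\eta$, and use it on the range $2^k\le\Gamma_t<2^{k+1}$. We obtain a step function $g(x)\sim\sqrt{2\ln\ln x}$, infinite for $x<16$, such that with probability at least $1-\eta$
$$
|\tau_t|\le g(\Gamma_t)\quad\text{for all }t. \tag{3}
$$
This Gaussian interval will serve only to decide *when* to test $b$. The test itself uses signs.

Say that observation $t$ *points up* from $b$ if $y_{t-1}(y_t-by_{t-1})>0$, and *down* if this product is negative. For $y_{t-1}\ne0$ this means that the ratio $y_t/y_{t-1}$ lies above or below $b$.

Given $p$, choose $n$, a set $A\subseteq\{-1,1\}^n$ and $\eta\in(0,1)$ with
$$
2^{-n}\#A\ge p+\eta,\qquad2^{-n-j}\#A+\eta\le\delta .
$$
Reject $b$ according to the following two rules.

1. Reject at time $t$ if the last $\lceil\log_2(2t(t+1)/\eta)\rceil$ observations exist and all point in the same direction from $b$.
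2. Let $\sigma=\sigma(b)$ be the first $t\ge n$ with $|\hat\alpha_t-b|\sqrt{\Gamma_t}>g(\Gamma_t)+1$. Reject at time $\sigma+j$ if the vector $(\operatorname{sign}(y_t-by_{t-1}))_{t\le n}$ is in $A$ and observations $\sigma+1,\ldots,\sigma+j$ all point from $b$ towards $\hat\alpha_\sigma$.

Under a median law with coefficient $b$, rule 1 rejects $b$ with probability at most $\sum_t\eta/(t(t+1))=\eta$. Rule 2 does so with probability at most $2^{-n-j}\#A$. The procedure is therefore median-valid.

**Proof of Theorem 1(a).** Let $\xi_T$ be the maximum of $|\epsilon_t|+|\tau_t|$ over $T-\ln^2T\le t\le T$. By (2), almost surely $|\tau_t|=O(\sum_{s\le t}|\alpha|^{s-t}|\epsilon_s|)$. These sums have bounded eighth moments, so $\xi_T=O_{\mathbb P}(\ln^{1/4}T)$.

Let $G_T$ be the event that (3) holds, the signs of $\epsilon_1,\ldots,\epsilon_n$ form an element of $A$, and $\xi_T\le\ln^{1/3}T$. Then $\liminf\mathbb P_\alpha(G_T)\ge p$. It suffices to show that almost surely, for all large $T$ for which $G_T$ holds, every $b$ with $|b-\alpha|>cw_T/2$ is rejected by time $T$. The estimates below are uniform in $b$.

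Suppose such a $b$ escapes rule 1 at time $T$. It then lies between two of the last $O(\ln T)$ ratios $\alpha+\epsilon_t/y_{t-1}$, and (2) gives
$$
|b-\alpha|\sqrt{\Gamma_T}\le T^{O(1)}. \tag{4}
$$
In particular $b$ is so close to $\alpha$ that its first $n$ residuals have the signs of $\epsilon_1,\ldots,\epsilon_n$.

We have $|b-\alpha|\sqrt{\Gamma_{T-j}}\ge(c|\alpha|^{-j}+o(1))\sqrt{2\ln T}$ with $c|\alpha|^{-j}>1$, and $|\tau_{T-j}|\le\xi_T$. Hence $\sigma\le T-j$. By (3), $|b-\alpha|\sqrt{\Gamma_\sigma}>1$. Together with (4) and (2), this forces $\sigma\ge T-\ln^2T$. Consequently
$$
|b-\alpha|\sqrt{\Gamma_\sigma}\ge g(\Gamma_\sigma)-\xi_T\ge\sqrt{\ln T}.
$$
On the other hand, $\hat\alpha_\sigma$ and the next $j$ ratios are within $O(\xi_T/\sqrt{\Gamma_\sigma})$ of $\alpha$. They are therefore all on the same side of $b$, and rule 2 rejects $b$ at time $\sigma+j\le T$. ∎

### The lower bound

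The first step concerns the Gaussian model alone.

**Lemma 1.** *Let $\nu(b)$, $b\in\mathbb R$, be stopping times such that each set $\{\nu(b)\le t\}$ is jointly Borel in $(b,y_1,\ldots,y_t)$. There is a deterministic sequence of times $t\to\infty$ along which, for almost every $\alpha$ with $|\alpha|>1$,*
$$
\liminf\frac{\operatorname{Leb}\{b:\nu(b)>t\}}{w_t}\ge1\qquad\mathbb P_\alpha\text{-almost surely on }\{\nu(\alpha)=\infty\}.
$$

**Proof.** Give $\alpha$ the prior $N(0,1)$, and let $\mathbf P$ be the joint law of $\alpha$ and the data. Put $t_i=\lfloor i\ln i\rfloor$. The posterior at time $t_i$ is $\Pi_i=N(m_i,v_i)$, with $v_i=1/(\Gamma_{t_i}+1)$. Let $W_i$ be the open interval with centre $m_i$ and radius $\sqrt{2v_i\ln i}$. Then $\mathbf P(\alpha\in W_i)\to1$. On $\{|\alpha|>1\}$, (2) gives
$$
|W_i|\sim w_{t_i},\qquad|W_i|/\sqrt{v_{i-1}}\to0. \tag{5}
$$
We show that the sets
$$
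A_i=\{b:\nu(b)\le t_{i-1}\},\qquad B_i=\{b:t_{i-1}<\nu(b)\le t_i\}
$$
occupy a vanishing fraction of $W_i$.

We have $\sum_i\mathbf E\,\Pi_i(B_i)=\sum_i\mathbf P(t_{i-1}<\nu(\alpha)\le t_i)\le1$. So $i\,\mathbf E\,\Pi_i(B_i)\to0$ along a deterministic subsequence. The density of $\Pi_i$ on $W_i$ is at least $1/(i\sqrt{2\pi v_i})$. Hence $\operatorname{Leb}(B_i\cap W_i)/|W_i|\to0$ in probability along that subsequence.

Since $v_i\to0$, the parameter is almost surely a function of the whole data sequence. By martingale convergence,
$$
\Pi_{i-1}(A_i)\le\mathbf P(\nu(\alpha)<\infty\mid\mathcal F_{t_{i-1}})\to0\quad\text{on }\{\nu(\alpha)=\infty\}.
$$
For $\varepsilon>0$, the union of all open intervals $W$ with $\Pi_{i-1}(A_i\cap W)>\varepsilon\Pi_{i-1}(W)$ has $\Pi_{i-1}$-measure at most $2\Pi_{i-1}(A_i)/\varepsilon$. This is the one-dimensional maximal inequality: a finite family of intervals has a subfamily with the same union that covers each point at most twice. Given $\mathcal F_{t_{i-1}}$, the law of $\alpha$ is $\Pi_{i-1}$. Therefore
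$$
\mathbf P\bigl(\alpha\in W_i,\ \Pi_{i-1}(A_i)\le\varepsilon^2,\ \Pi_{i-1}(A_i\cap W_i)>\varepsilon\Pi_{i-1}(W_i)\bigr)\le2\varepsilon .
$$
By (5), on $\{|\alpha|>1\}$ the ratio of the largest to the smallest value of the density of $\Pi_{i-1}$ on $W_i$ tends to 1 in probability. It follows that $\operatorname{Leb}(A_i\cap W_i)/|W_i|\to0$ in probability on $\{|\alpha|>1,\ \nu(\alpha)=\infty\}$.

Pass to a further subsequence along which both convergences are almost sure, and apply Fubini's theorem. ∎

**Proof of Theorem 1(b).** The idea is that a median law can produce any $j+1$ prescribed observations at the cost of $j$ coin tosses, provided it may wait for the first sign to be right.

For $b\in\mathbb R$ and $s\ge0$, let $D_s^{\pm}(b)\in\mathcal F_s$ be the two events
$$
\mathbb P_b\bigl(b\notin C_{s+j+1},\ \pm(y_{s+1}-by_s)>0\bigm|\mathcal F_s\bigr)>0,
$$
where the conditional probability is the explicit Gaussian integral. Put $D_s(b)=D_s^+(b)\cup D_s^-(b)$. These sets are jointly Borel in $b$ and the data. I claim that
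$$
\mathbb P_b(D_s(b)\text{ for infinitely many }s)\le2^j\delta. \tag{6}
$$

Generate data with coefficient $b$ as follows. At step $s+1$, first draw a fair sign $\zeta$. If $D_s^\zeta(b)$ fails, give the innovation sign $\zeta$ and an independent half-normal magnitude. The first time $D_s^\zeta(b)$ holds, *intervene*. Draw a standard Gaussian vector $(z_0,\ldots,z_j)$ conditioned on two requirements: $z_0$ has sign $\zeta$, and using these numbers as the next innovations gives $b\notin C_{s+j+1}$. Then use the innovations
$$z_0,\ \pm z_1,\ \ldots,\ \pm z_j$$
with fresh fair signs, and continue afterwards with Gaussian innovations.

Every innovation has a fair sign given the past, so this is a median law with coefficient $b$. After an intervention, $b$ is excluded with probability at least $2^{-j}$. An intervention therefore has probability at most $2^j\delta$. Until it happens the data follow $\mathbb P_b$, and at each $s$ with $D_s(b)$ it is triggered with conditional probability at least $1/2$. Lévy's lemma now gives (6).

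Let $\nu_n(b)=\min\{s\ge n:D_s(b)\text{ holds}\}$. The laws $\mathbb P_\alpha$ and $\mathbb P_b$ are equivalent on $\mathcal F_{s+j+1}$. So, for each $b$, it is $\mathbb P_\alpha$-almost sure that $b\in C_{s+j+1}$ if $D_s(b)$ fails. By Fubini's theorem, almost surely
$$
|C_{s+j+1}|\ge\operatorname{Leb}\{b:\nu_n(b)>s\}\quad\text{for all }s\ge n .
$$
Also $w_s\sim|\alpha|^{j+1}w_{s+j+1}$. Lemma 1 shows that, for almost every $\alpha$ with $|\alpha|>1$, all $n$, and all $c<|\alpha|^{j+1}$,
$$
\liminf_T\mathbb P_\alpha(|C_T|\le cw_T)\le\mathbb P_\alpha(\nu_n(\alpha)<\infty).
$$
Let $n\to\infty$ and use (6). ∎

Lemma 1 belongs to the family of iterated-logarithm lower bounds begun by Farrell [4] and continued by Kirichenko and Grünwald [8], who also argue through a posterior, and by Duchi and Haque [3]. Those results concern i.i.d. observations. Rule 1 is the classical interval for a median, formed by the range of about $\log_2(1/\delta)$ observations (see, e.g., [9]), with a union bound over time. Used alone, it waits for a run of order $\ln T$. Theorem 1 shows that a bounded wait suffices and identifies its exact length. One consequence is that $\delta$ affects the leading term of the width, which it does not do in (3).

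## 3 Derivation of the optimal width: the non-explosive case

### The procedure

Let $\Psi$ be the countable set of odd, continuous, compactly supported, piecewise linear functions with rational vertices. I define a test for each rational $q>1$, integer $J\ge2$ and $\psi\in\Psi$, at a level $\delta'>0$. The final procedure is the intersection over all triples $(q,J,\psi)$, with levels summing to $\delta$.

Define the stopping times $T_k=\min\{t\ge0:\Gamma_{t+1}\ge q^k\}$, so that $\Gamma_{T_k}<q^k$. Put
$$
X_k(b)=\sum_{t\le T_k}y_{t-1}\psi(y_t-by_{t-1}),\qquad Y_k(b)=\sum_{t\le T_k}y_{t-1}\operatorname{sign}(y_t-by_{t-1}),
$$
and $\Delta_k=Y_{k+1}-Y_k$. The function $\Delta_k$ is nonincreasing in $b$. For $k\ge J$ let
$$
Z_k(b)=\max_{k-J\le j\le k}\left\{\frac{X_j(b)^2}{q^j}+\frac{(Y_k(b)-Y_{j+1}(b))^2}{q^k-q^{j+1}}\right\},
$$
where the second term is omitted for $j\ge k-1$.

Call $b$ *suspect at $k$* if $Z_k(b)>2q\ln k$. This is known at time $T_k$. If $b$ is suspect at $k$, let $n=n_k(b)$ be the number of indices in $[J,k]$ at which it has been suspect. Otherwise let $n=k$. Reject $b$ at time $T_{k+1}$ if
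$$
\Delta_k(b+)>\theta\quad\text{or}\quad\Delta_k(b-)<-\theta,\qquad\text{where }\theta=\sqrt{2q^{k+1}\ln\frac{4n(n+1)}{\delta'}}. \tag{7}
$$
The one-sided limits take care of zero residuals.

To check validity, take a median law with coefficient $b$. We have $\Delta_k(b+)=\sum|y_{t-1}|s_t$ over $T_k<t\le T_{k+1}$, where $s_t=1$ if observation $t$ points up from $b$ and $s_t=-1$ otherwise. The conditional mean of $s_t$ is nonpositive. So the partial products of $\exp(x|y_{t-1}|s_t-x^2y_{t-1}^2/2)$ form a supermartingale for every $x\ge0$.

Apply Ville's inequality with $x=\theta/q^{k+1}$, and argue symmetrically for $\Delta_k(b-)$. This shows that (7) has probability at most $\delta'/(2n(n+1))$ given $\mathcal F_{T_k}$. On any path, each value of $n$ occurs at most once among the suspect indices and at most once among the others. The total error probability is thus at most $\delta'$.

### The upper bound

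Fix a regular $f$ with distribution function $F$, and write $\mathbb P_\alpha$ for $\mathbb P_{\alpha,f}$.

**Lemma 2.** *If $|\alpha|\le1$, then almost surely $T=O(\Gamma_T)$ and $\max_{t\le T}|y_{t-1}|=O(\Gamma_T^{4/9})$. Consequently $\Gamma_{T+1}/\Gamma_T\to1$ and $\Gamma_{T_k}\sim q^k$.*

**Proof.** Since $|\epsilon_t|\le|y_t|+|y_{t-1}|$, we have $\sum_{t<T}\epsilon_t^2\le4\Gamma_T$. The strong law gives the first claim.

Let $M=\max_{t<T}|y_t|$ and $E=\max_{t<T}|\epsilon_t|$. The third moment condition gives $E=O(T^{1/3})$. As $|y_t|\le|y_{t-1}|+E$, once $M>2|y_0|$ at least $M/(2E)$ of the values $|y_t|$, $t<T$, exceed $M/2$. Hence $M^3\le8E\Gamma_T=O(\Gamma_T^{4/3})$. ∎

Take $\psi\in\Psi$ with $\int\psi^2f\le1$ and $\kappa:=\int f\,d\psi=-\int\psi f'>0$. The Cauchy–Schwarz inequality gives $\kappa\le\sqrt I$. Values arbitrarily close to $\sqrt I$ occur, because $\Psi$ is dense among the odd functions in $L^2(f)$ and $f'/f$ is odd. Put
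$$
\omega_k=\sqrt{2q^{-k}\ln k},\qquad\beta_k=q^k\omega_k .
$$

**Lemma 3.** *If $|\alpha|\le1$, the following hold almost surely.*

*(i) For every $B$, uniformly over $|b-\alpha|\le B\omega_k$,*
$$
X_k(b)=X_k(\alpha)-\kappa q^k(b-\alpha)+o(\beta_k),\qquad Y_k(b)=Y_k(\alpha)-\rho q^k(b-\alpha)+o(\beta_k).
$$

*(ii) $Y_k(\alpha)=O(\beta_k)$ and $\limsup_kZ_k(\alpha)/(2\ln k)\le1$.*

**Proof.** By Lemma 2, when treating the index $k$ we may discard the terms with $|y_{t-1}|>\mu_k:=q^{0.45k}$. This truncation is predictable, and almost surely has no effect for large $k$.

(i) Let $\chi$ be bounded and nondecreasing. Then
$$
m(u):=\mathbb E[\chi(\epsilon_1)-\chi(\epsilon_1-u)]=\int(F(x+u)-F(x))\,d\chi(x)=u\int f\,d\chi+o(u)
$$
as $u\to0$. The variable inside the expectation is bounded and of constant sign, so its second moment is $O(|u|)$.

Fix a rational $c$ and consider
$$
\sum_{t\le T_k}y_{t-1}\bigl[\chi(\epsilon_t)-\chi(\epsilon_t-c\omega_ky_{t-1})\bigr].
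$$
Since $\omega_k\mu_k\to0$ and $\Gamma_{T_k}\sim q^k$, its compensator is $c\beta_k\int f\,d\chi+o(\beta_k)$. Its martingale part has increments $O(\mu_k)$ and predictable variance $O(\mu_k\beta_k)$. The ratio $\beta_k/\mu_k$ grows exponentially, so Freedman's inequality and the Borel–Cantelli lemma make the martingale part $o(\beta_k)$.

The sum is monotone in $c$ and its normalized limit is continuous in $c$. The convergence is therefore uniform over bounded sets of real $c$. Apply this to $\chi=\operatorname{sign}$ and to two monotone functions with difference $\psi$.

(ii) The sums $X_k(\alpha)$ and $Y_k(\alpha)$ are stopped martingales, by symmetry. Freedman's inequality gives $Y_k(\alpha)=O(\beta_k)$.

Fix $k-j\in\{0,\ldots,J\}$ and a unit vector $(a_1,a_2)$. The martingale sum
$$
a_1\frac{X_j(\alpha)}{\sqrt{q^j}}+a_2\frac{Y_k(\alpha)-Y_{j+1}(\alpha)}{\sqrt{q^k-q^{j+1}}},
$$
with the same convention about the second term, has exponentially small increments. Its two parts use disjoint times, so its predictable variance is almost surely at most $1+o(1)$. By Freedman's inequality and the Borel–Cantelli lemma, it is eventually below $(1+\varepsilon)\sqrt{2\ln k}$ for each $\varepsilon>0$. Arbitrarily fine finite nets of unit vectors give the claim. ∎

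**Proof of Theorem 2(a).** Choose $J$ with $q^{1-J}\le\lambda$. Let $H_k$ be the set of values that pass the tests (7) with indices up to $k$. We work on a path satisfying Lemmas 2 and 3.

*Step 1: localization.* We always have $n\le k$, so $\theta=O(\beta_k)$. By Lemma 3,
$$\Delta_k(\alpha\pm B\omega_k)=\Delta_k(\alpha)\mp\rho(q-1)B\beta_k+o(\beta_k),$$
and $\Delta_k(\alpha)=O(\beta_k)$. By monotonicity there is a constant $B$ with $H_k\subseteq[\alpha-B\omega_k,\alpha+B\omega_k]$ for all large $k$.

*Step 2: survivors have rarely been suspect.* By Lemma 3, uniformly over $|b-\alpha|\le\varepsilon\omega_i$,
$$\sqrt{Z_i(b)/(2\ln i)}\le1+(\kappa+\rho)\varepsilon+o(1).$$
Fix $\varepsilon>0$ with $1+(\kappa+\rho)\varepsilon<\sqrt q$. No such $b$ is suspect at $i$ when $i$ is large.

Since $\omega_{i+1}/\omega_i\to q^{-1/2}$, there are $k_0,k_1$ such that no $b\in H_k$ is suspect at any $i\in[k_0,k-k_1]$. Thus members of $H_k$ have been suspect a bounded number of times, and the corresponding thresholds in (7) are $O(q^{k/2})=o(\beta_k)$. By Lemma 3(i), passing to one-sided limits changes the relevant $\Delta_i$ by $o(\beta_k)$. Therefore, uniformly,
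$$
\Delta_i(b)=o(\beta_k)\quad\text{if }b\in H_k\text{ is suspect at }i\in[k-J,k]. \tag{8}
$$

*Step 3: the diameter.* Let $b,b'\in H_k$ and write $|b-b'|=qz\omega_k$. By Step 1, $z$ is bounded. We show that, uniformly,
$$
\lambda(1-\lambda)\kappa^2z^2\le1+o(1). \tag{9}
$$
Note that $\lambda\kappa^2\le eI=\rho^2$.

If both points are suspect at $k$, then (8) and Lemma 3(i) give $z=o(1)$. So assume that $b$ is not suspect at $k$, that is, $Z_k(b)\le2q\ln k$.

Suppose first that $b'$ is suspect throughout $[k-J,k]$, and take $j=k-J$. By (8), $Y_k(b')-Y_{j+1}(b')=o(\beta_k)$. Lemma 3(i), applied to the second term of $Z_k(b)$, gives
$$\rho^2z^2(1-q^{1-J})\le1+o(1),$$
which implies (9).

Otherwise let $j$ be the last index in $[k-J,k]$ at which $b'$ is not suspect, and put $v=\min(1,q^{(j+1-k)/2})$. Then $X_j(b')^2/q^j\le2q\ln k$, so Lemma 3(i) gives
$$
\frac{X_j(b)^2}{q^j\cdot2q\ln k}\ge(\kappa zv-1)_+^2-o(1).
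$$
If $j\le k-2$, then $Y_k(b')-Y_{j+1}(b')=o(\beta_k)$ by (8), and so
$$
\frac{(Y_k(b)-Y_{j+1}(b))^2}{(q^k-q^{j+1})\cdot2q\ln k}\ge\rho^2z^2(1-v^2)-o(1).
$$
If $j\ge k-1$, then $v=1$. In either case
$$
(\kappa zv-1)_+^2+\rho^2z^2(1-v^2)\le1+o(1).
$$
For all $x\ge0$ we have $\lambda x^2\le(x-1)_+^2+\lambda/(1-\lambda)$. Taking $x=\kappa zv$ and using $\lambda\kappa^2\le\rho^2$, we get
$$
\lambda\kappa^2z^2=\lambda(\kappa zv)^2+\lambda\kappa^2z^2(1-v^2)\le1+\frac{\lambda}{1-\lambda}+o(1).
$$
This is (9).

Finally, for $T_{k+1}\le T<T_{k+2}$ we have $|C_T|\le\operatorname{diam}H_k$ and $w_T\ge(2+o(1))\omega_k/q$. Hence
$$
\limsup_T\frac{|C_T|}{w_T}\le\frac{q^2}{2\kappa\sqrt{\lambda(1-\lambda)}} .
$$
Let $q\downarrow1$ and $\kappa\uparrow\sqrt I$ within the countable family of tests. ∎

### The lower bound

**Proof of Theorem 2(b).** We look for rare stretches of data with two phases. In the first, the data resemble those from a coefficient between $\alpha$ and a false value $b$, so close to $b$ that the procedure cannot afford to single $b$ out. In the second, they resemble a median law with coefficient $b$. We show that such stretches occur infinitely often and leave $b$ in the interval. Replacing $C_t$ by $\bigcap_{s\le t}C_s$, we may assume that the intervals are nested.

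*Step 1: constants.* Put $r=\lambda/(1-\lambda)\in(0,1]$. For $d=2K(f)$ and $c=\lambda d$, direct substitution gives
$$
Ir(d-c)^2=1,\qquad Irc^2+\rho^2d^2(1-r)=1 .
$$
Now fix any $0<d<2K(f)$ and $c=\lambda d$. We can choose $\gamma_0,\gamma_1,\gamma_2$ with
$$
Ir(d-c)^2<\gamma_0<1,\qquad Irc^2<\gamma_1,\qquad\rho^2d^2(1-r)<\gamma_2,\qquad\gamma_1+\gamma_2<1 .
$$
Put $h_i=\sqrt{2\ln i/i!}$ and
$$
\begin{aligned}
S_i&=\min\{t:\Gamma_{t+1}\ge r\,i!\ \text{ or }\ |y_t|>(i!)^{0.45}\},\\
U_i&=\min\{t:\Gamma_{t+1}\ge i!\ \text{ or }\ |y_t|>(i!)^{0.45}\}.
\end{aligned}
$$
Only indices $i$ beyond a large constant are considered, so that $U_{i-1}\le S_i\le U_i$. On every path,
$$
\Gamma_{U_{i-1}}<(i-1)!,\qquad\Gamma_{S_i}<r\,i!,\qquad\Gamma_{U_i}-\Gamma_{S_i}\le(1-r)\,i!+(i!)^{0.9}, \tag{10}
$$
and $h_i\max_{t\le U_i}|y_{t-1}|\to0$ uniformly.

*Step 2: changes of measure.* Write $a_i=\alpha+ch_i$ and $b_i=\alpha+dh_i$. For $b=b_i$, define a continuation $\mathbb Q_{i,b}$ of the data from time $S_i$ as follows. For $S_i<t\le U_i$ put $u=dh_iy_{t-1}$, and give $y_t-\alpha y_{t-1}$ the conditional density
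$$
\frac{f(x)}{2F(u)}\ \text{ for }x<u,\qquad\frac{f(x)}{2(1-F(u))}\ \text{ for }x>u .
$$
After $U_i$ follow $\mathbb P_b$. Each residual $y_t-by_{t-1}$ then has conditional median zero. Since $\alpha=b-dh_i$, this defines $\mathbb Q_{i,b}$ for every real $b$. All conditional densities involved are uniformly bounded, so $\Gamma_t\to\infty$ and the stopping times are almost surely finite. Conditional probabilities below are the versions given by these densities, and are jointly measurable in the parameter and the data.

By Taylor's formula and regularity, $\ln(f(\epsilon_1)/f(\epsilon_1-u))$ has mean $(I/2+o(1))u^2$ and variance $O(u^2)$ as $u\to0$. Under $\mathbb Q_{i,b}$, the one-step log-likelihood ratio against $\mathbb P_\alpha$ takes the two values $-\ln(1\pm(2F(u)-1))$ with equal probabilities. It has mean $(\rho^2/2+o(1))u^2$ and variance $O(u^2)$.

Sum these estimates using (10). Between $U_{i-1}$ and $S_i$, the log-likelihood ratios of $\mathbb P_{a_i}$ against $\mathbb P_{b_i}$ and against $\mathbb P_\alpha$ have compensators at most $(Ir(d-c)^2+o(1))\ln i$ and $(Irc^2+o(1))\ln i$. Between $S_i$ and $U_i$, that of $\mathbb Q_{i,b_i}$ against $\mathbb P_\alpha$ has compensator at most $(\rho^2d^2(1-r)+o(1))\ln i$. All three martingale parts have variance $O(\ln i)$.

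Chebyshev's inequality and the bound $P'(A)\ge x^{-1}\bigl(P(A)-P(dP/dP'>x)\bigr)$ now give, for $A\in\mathcal F_{S_i}$ and $A'\in\mathcal F_{U_i}$,
$$
\mathbb P_{b_i}(A\mid\mathcal F_{U_{i-1}})\ge i^{-\gamma_0}\bigl(\mathbb P_{a_i}(A\mid\mathcal F_{U_{i-1}})-o(1)\bigr), \tag{11}
$$
$$
\mathbb P_\alpha(A\mid\mathcal F_{U_{i-1}})\ge i^{-\gamma_1}\bigl(\mathbb P_{a_i}(A\mid\mathcal F_{U_{i-1}})-o(1)\bigr), \tag{12}
$$
$$
\mathbb P_\alpha(A'\mid\mathcal F_{S_i})\ge i^{-\gamma_2}\bigl(\mathbb Q_{i,b_i}(A'\mid\mathcal F_{S_i})-o(1)\bigr). \tag{13}
$$
On $\mathcal F_{U_{i-1}}$, the Kullback–Leibler divergence between $\mathbb P_\alpha$ and $\mathbb P_{b_i}$ is $O(\ln i/i)$. Pinsker's inequality gives
$$
|\mathbb P_\alpha(A)-\mathbb P_{b_i}(A)|=o(1)\quad\text{for }A\in\mathcal F_{U_{i-1}}. \tag{14}
$$
All the $o(1)$ terms are uniform in $\alpha$, the event and the past.

*Step 3: using validity.* Fix $\eta\in(0,1)$. Let $N(b)$ be the first $i$ with
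$$\mathbb Q_{i,b}(b\in C_{U_i}\mid\mathcal F_{S_i})<\eta .$$
Following $\mathbb P_b$ until time $S_{N(b)}$ and then switching to $\mathbb Q_{N(b),b}$ defines a median law with coefficient $b$. Therefore
$$
\mathbb P_b(N(b)<\infty)\le\delta/(1-\eta). \tag{15}
$$
Put $p_i(b)=\mathbb P_b(N(b)=i\mid\mathcal F_{U_{i-1}})$ and
$$
G_i=\{N(b_i)\ge i,\ p_i(b_i)\le1/i\}\in\mathcal F_{U_{i-1}} .
$$
On $G_i$, inequality (11) and $\gamma_0<1$ show that $\mathbb P_{a_i}(N(b_i)=i\mid\mathcal F_{U_{i-1}})=o(1)$. Hence $\mathbb P_{a_i}(N(b_i)>i\mid\mathcal F_{U_{i-1}})=1-o(1)$ on $G_i$. Now (12) and (13) give, for all large $i$,
$$
\mathbb P_\alpha(b_i\in C_{U_i}\mid\mathcal F_{U_{i-1}})\ge(\eta-o(1))\,i^{-\gamma_1-\gamma_2}\ge1/i\quad\text{on }G_i. \tag{16}
$$

*Step 4: most of the events $G_i$ occur.* Let $\mathbf P$ be the finite measure $d\alpha\,d\mathbb P_\alpha$, with $\alpha\in(-1,1)$. By (14), translation invariance of Lebesgue measure and Markov's inequality,
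$$
\mathbf P(p_i(b_i)>1/i)\le o(1)+i\int_{-2}^2\mathbb P_b(N(b)=i)\,db. \tag{17}
$$
The integrals in (17) have sum at most 4. Similarly, for fixed $m$,
$$
\mathbf P(N(\alpha)=\infty,\ N(b_i)<i)\le\mathbf P(N(b_i)\le m<N(\alpha))+\int_{-2}^2\mathbb P_b(m<N(b)<\infty)\,db+o(1).
$$
The first term on the right tends to zero as $i\to\infty$. Indeed, for each path, translates of the Borel function $b\mapsto\mathbf 1\{N(b)\le m\}$ converge to it locally in measure, and on $\mathcal F_{S_m}$ every $\mathbb P_\alpha$ has a density with respect to $\mathbb P_0$. The second term tends to zero as $m\to\infty$. So the left-hand side tends to zero.

Together with (17), this gives
$$
\sum_{i\le n}\frac1i\,\mathbf P\bigl(\{N(\alpha)=\infty\}\setminus G_i\bigr)=o(\ln n).
$$
Hence $\sum_ii^{-1}\mathbf 1_{G_i}=\infty$ holds $\mathbf P$-almost everywhere on $\{N(\alpha)=\infty\}$.

*Step 5: conclusion.* By (16) and Lévy's lemma, for almost every $\alpha$ we have $b_i\in C_{U_i}$ infinitely often, almost surely on $\{N(\alpha)=\infty\}$. On that event $\alpha$ itself is never excluded, because the intervals are nested. So $|C_{U_i}|\ge dh_i$ infinitely often.

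Lemma 2 gives $\Gamma_{U_i}\sim i!$, and thus $w_{U_i}\sim2h_i$. By (15),
$$
\mathbb P_\alpha\Bigl(\limsup_T|C_T|/w_T\ge d/2\Bigr)\ge1-\frac{\delta}{1-\eta}.
$$
Let $\eta\downarrow0$ and then $d\uparrow2K(f)$ along sequences. ∎

When $e\ge1/2$ we have $r=1$, the second phase is empty, and the proof uses only the laws $\mathbb P_{b,f}$. In that range, knowing $f$ would not improve the constant.

The closest earlier procedures count signs. Darling and Robbins [2] and Howard and Ramdas [6] give strong intervals for the median of i.i.d. data. Coudin and Dufour [1] give exact fixed-sample sign inference for regression with zero conditional medians. Comparing $Y_k(b)$ with a sharp iterated-logarithm boundary, as these methods suggest, yields the constant $1/\rho$ by Lemma 3(i). For every regular $f$ we have $e<1$, and so $K(f)<1/\rho$. This does not conflict with the lower bound in [6, Proposition 1], which concerns end-points that are order statistics of prescribed ranks.

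Ramdas and Martinez-Taboada [10] also combine validity under martingale dependence with efficiency under i.i.d. sampling. They treat means and obtain the usual iterated-logarithm constant of the sample mean. The lower bounds of [3] cover semiparametric models but determine the rate only up to a constant factor.

Three ingredients of the construction are borrowed. Geometric epochs come from the "stitching" method [7]. Screening hypotheses on earlier data to reduce a multiplicity correction is familiar from, e.g., [13]. Adaptation to an unknown symmetric density goes back at least to Stone [11]. I have not found the threshold $1/2$, the constant $K(f)$ below it, or the delay of Theorem 1 in the literature.

## 4 Numerical results

The tables evaluate the limiting formulas; they are not simulations. The Gaussian and logistic densities are regular. So are the mixtures $\frac12N(-\mu,1)+\frac12N(\mu,1)$, whose efficiencies cover $(0,2/\pi]$ as $\mu$ varies. Both sides of the threshold therefore occur.

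| Efficiency $e$ | Sign counting, $\sqrt I/\rho$ | Optimal, $\sqrt I\,K(f)$ |
|---|---|---|
| $3/4$ (logistic) | 1.155 | 1 |
| $2/\pi$ (Gaussian) | 1.253 | 1 |
| $1/2$ | 1.414 | 1 |
| $1/4$ | 2 | 1.155 |
| $1/10$ | 3.162 | 1.667 |

*Table 1. Stationary case: almost sure width constants relative to the Cramér–Rao value.*

| Confidence | Delay $m$ | $\alpha=1.05$ | $\alpha=1.2$ | $\alpha=2$ |
|---|---|---|---|---|
| 95% | 5 | 1.28 | 2.49 | 32 |
| 99% | 7 | 1.41 | 3.58 | 128 |

*Table 2. Explosive Gaussian case: the optimal factor $\alpha^m$ multiplying $w_T$.*

## 5 Directions of further research

**Unit roots.** Theorem 2(a) covers $\alpha=\pm1$, but a lower bound for almost every $\alpha$ says nothing about these two points. The best constant there remains to be found.

**Almost sure width in the explosive case.** Theorem 1 is a statement in probability, for Gaussian innovations. An almost sure version would have to account for the rare times at which the signs following an alarm point the wrong way.

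**Finite samples.** Coverage holds at every sample size, but the width results are pointwise limits governed by $\ln\ln\Gamma_T$. The constants in the procedures have not been tuned, and I make no claim about their performance on short series.
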